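# The optimal breakdown point of nonlinear ICA with randomly modulated sources

Claude

*Autonomous unpublished manuscript*

## Abstract

Time contrastive learning can identify $d$ nonlinearly mixed sources from as few as $d+1$ time segments, and variants based on the $\gamma$-divergence have been proposed for data with outliers. We ask how much contamination *any* method can tolerate, given infinite data. The sources follow a known one-parameter exponential family, whose parameters are drawn independently for every source and segment from a known, compactly supported distribution. Suppose that there are $K=e^{Rd+o(d)}\gg d$ segments, and let $I$ be the mutual information between one source and its parameter.

For $R<I$, we prove that the largest tolerable overall fraction of arbitrary outliers is $e^{-\Delta(R)d+o(d)}$, with an explicit exponent $\Delta(R)>0$. At any smaller exponent, no method is asymptotically better in the worst case than a guess based on the segment label. At any larger exponent, an inefficient method recovers the sufficient statistics of the sources up to a linear transformation. For $R>I$, a constant fraction of outliers is tolerable. In this model, robustness to a constant fraction therefore sets in at $e^{Id+o(d)}$ segments.

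## 1 Introduction

Nonlinear independent component analysis (ICA) seeks latent sources that are observed through an unknown invertible map. Independence alone does not determine them (Hyvärinen and Pajunen, 1999), but modulation by an auxiliary variable can (Hyvärinen and Morioka, 2016; Hyvärinen et al., 2019). Time contrastive learning (TCL) exploits this by classifying data points into time segments.

Sasaki et al. (2020) studied this model under contamination. They showed how outliers on the tails of the target density perturb the identifiability equations, and proposed robust TCL (RTCL), which uses the $\gamma$-cross entropy. Sasaki and Takenouchi (2022) extended the robustness analysis of this objective. These results leave open how much contamination can be removed in principle.

Several later works examine the stability of identifiability. Buchholz and Schölkopf (2024) treat mixing functions that are close to isometries. Closest to our negative result, Nielsen et al. (2025) scale up the weights of softmax classifiers to obtain almost equal predictions from dissimilar representations. Nielsen et al. (2026) prove stability when all class probabilities are bounded below. Klindt et al. (2026) and Nicollier et al. (2026) derive approximate recovery from a spectral gap. None of these works determines a breakdown point under contamination.

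Here we determine the exponential order of the optimal breakdown point when all sources are modulated independently at random. We first construct several mixing functions that give *exactly* the same data distribution once exponentially few outliers are added. For Laplace sources, these functions are bi-Lipschitz with constants independent of the dimension. We then prove a recovery theorem with the matching exponent. The exponent reaches zero when the number of segments reaches Shannon's threshold for decoding a random code. Thus, on the exponential scale, a constant fraction of outliers becomes tolerable just where the classification task of TCL becomes unsolvable.

## 2 Background

The data are $\boldsymbol x=\boldsymbol f(\boldsymbol s)\in\mathbb R^d$, together with a segment label $u\in\{1,\dots,K\}$. The *target* density of the sources is

$$
p^\star(\boldsymbol s|u)=\prod_{j=1}^d p_{\lambda_{uj}}(s_j),\qquad p_\lambda(s)=\mu(s)e^{\ell(\lambda,s)},\qquad \ell(\lambda,s)=\lambda q(s)-\log Z(\lambda).\tag{1}
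$$

We write $\boldsymbol\lambda_u=(\lambda_{u1},\dots,\lambda_{ud})$ and call $(\boldsymbol\lambda_1,\dots,\boldsymbol\lambda_K)$ the *design*. If these vectors affinely span $\mathbb R^d$, clean data determine $\boldsymbol q(\boldsymbol s)=(q(s_1),\dots,q(s_d))$ up to an affine map (Hyvärinen and Morioka, 2016).

The heterogeneous contamination model of Sasaki et al. (2020) is

$$
p(\boldsymbol s|u)=(1-\epsilon(u))p^\star(\boldsymbol s|u)+\epsilon(u)\delta(\boldsymbol s|u),\tag{2}
$$

where $\epsilon(u)\in[0,1)$ and $\delta$ is an arbitrary outlier density. The overall fraction of outliers is $\bar\epsilon=K^{-1}\sum_u\epsilon(u)$.

Their Theorem 2 states that the outlier term in the $\gamma$-cross entropy is $O(\nu)$. Here $\nu$ is the integral of a $[0,1]$-valued function of the classifier against the outlier part of the data. In particular, $\nu\le\bar\epsilon$ for every classifier and every $\gamma$.

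## 3 Limits of robustness in nonlinear ICA

### 3.1 Model and recovery error

We let $d\to\infty$ under the following assumptions, with $\mu$, $q$ and $\pi$ fixed.

- **(A1)** $\boldsymbol f$ is a $C^1$ diffeomorphism of $\mathbb R^d$.
- **(A2)** The sources follow (1) and (2), where $\mu>0$ and $q$ are continuous and $q$ is not constant.
- **(A3)** The $\lambda_{uj}$ are i.i.d. with law $\pi$. Its support $\Lambda$ is compact, has at least two points, and lies in the interior of $\{\lambda:Z(\lambda)<\infty\}$.
- **(A4)** The label is uniform on $K\ge2$ segments, and $(\log K)/d\to R\in[0,\infty)$.

A *method* maps the exact densities $p(\boldsymbol x|1),\dots,p(\boldsymbol x|K)$ to a measurable feature $\boldsymbol h:\mathbb R^d\to\mathbb R^d$. It may use $\mu$, $q$, $\pi$ and a bound on $\bar\epsilon$. Its error is

$$
\operatorname{err}(\boldsymbol h)=\inf_{\boldsymbol A,\boldsymbol\alpha}\frac1d\,\mathbb E^\star\|\boldsymbol q(\boldsymbol s)-\boldsymbol A\boldsymbol h(\boldsymbol x)-\boldsymbol\alpha\|^2,\tag{3}
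$$

where $\mathbb E^\star$ averages over uncontaminated data from all segments. For comparison, the guess $\mathbb E^\star[\boldsymbol q(\boldsymbol s)|u]$ ignores $\boldsymbol x$. Its mean squared error per source tends to

$$
V:=\int\operatorname{Var}_{p_\lambda}(q)\,\pi(\mathrm d\lambda)>0 .
$$

### 3.2 The breakdown exponent

Let $\bar p(s)=\int p_\lambda(s)\pi(\mathrm d\lambda)$. For $\beta\in[0,1]$, define

$$
N_\beta(s)=\int e^{\beta\ell(\lambda,s)}\pi(\mathrm d\lambda),\qquad k_\beta(\lambda,s)=\frac{e^{\beta\ell(\lambda,s)}}{N_\beta(s)},\qquad Q_\beta=k_\beta(\lambda,s)\,\pi(\mathrm d\lambda)\,\bar p(s)\,\mathrm ds .
$$

Thus $Q_1$ is the joint law of a parameter and its source, and $Q_0$ is the product of their marginals. Put

$$
\theta_\beta=\mathbb E_{Q_\beta}\ell,\qquad R_\beta=\mathbb E_{Q_\beta}\log k_\beta=\beta\theta_\beta-\mathbb E_{\bar p}\log N_\beta.\tag{4}
$$

Differentiation gives $\theta_\beta'=\mathbb E_{\bar p}\operatorname{Var}_{Q_\beta}(\ell|s)>0$ and $R_\beta'=\beta\theta_\beta'$. Hence $R_\beta$ increases continuously from $0$ to the mutual information $I:=R_1$. We define $\Delta$ on $[0,I]$ by

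$$
\Delta(R_\beta):=\theta_1-\theta_\beta .
$$

This function is continuous and strictly decreasing, with

$$
\Delta(0)=\iint\mathrm{KL}(p_\lambda\|p_{\lambda'})\,\pi(\mathrm d\lambda)\pi(\mathrm d\lambda'),\qquad \Delta(I)=0.
$$

Up to an additive constant, it is a distortion-rate function for a random codebook (cf. Dembo and Kontoyiannis, 2002). Informally, at a typical point of segment $u$, the best competing segment has $e^{-\Delta(R)d}$ times the likelihood of $u$.

### 3.3 Influence of exponentially few outliers

**Theorem 1.** *Assume (A1)–(A4) with $R<I$, and let $0<a<\Delta(R)$ and $\eta>0$. There are constants $n$, $L$ and $c>0$, independent of $d$, such that the following holds with probability tending to one over the design. There exist $n$ models with this design, having mixing functions $\boldsymbol f_1,\dots,\boldsymbol f_n$ and common contamination ratios $\epsilon(u)$, such that:*

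1. *$\bar\epsilon\le e^{-ad}$ and $\max_u\epsilon(u)\le e^{-cd}$. The outliers of each segment lie in a set whose target probability in that segment is at most $e^{-cd}$.*
2. *All $n$ models give the same densities $p(\boldsymbol x|u)$.*
3. *Every measurable $\boldsymbol h$ has $\operatorname{err}(\boldsymbol h)\ge V-\eta$ in at least one model. This remains true if $\boldsymbol h$, $\boldsymbol A$ and $\boldsymbol\alpha$ may depend on $u$.*
4. *If $q$ is Lipschitz, every $\boldsymbol f_m$ and $\boldsymbol f_m^{-1}$ is $L$-Lipschitz.*

Appendix A contains the proof. By items 2 and 3, the bound applies to every method, even one that knows the design and the contamination ratios. In particular, it applies to RTCL with any $\gamma$ and any network.

In these examples, $\nu\le e^{-ad}$ uniformly over all classifiers. The $\gamma$-cross entropy is therefore almost unaffected, in agreement with Sasaki et al. (2020), and yet the sources are lost. Smallness of $\nu$ cannot by itself give a recovery guarantee that is uniform in $d$. Our outliers lie on the tails of a positive target density, so the case of disjoint supports is not addressed.

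The construction gives each segment a region where its density dominates all the others. Inside that region, the sources are scrambled by a map that preserves the density of that segment. The only evidence of the change lies in the far tails of the other segments, and the outliers conceal it.

## 4 Optimally robust source recovery

The next theorem shows that the exponent in Theorem 1 cannot be increased.

**Theorem 2.** *Assume (A1)–(A4) and one of the following:*

- *(a) $R>I$, and $\epsilon_d\to0$ arbitrarily slowly.*
- *(b) $0<R\le I$, and $\epsilon_d=e^{-ad}$ with $a>\Delta(R)$.*
- *(c) $R=0$, $K/d\to\infty$, and $\epsilon_d=e^{-ad}$ with $a>\Delta(0)$.*

*Then there are sets $\mathcal G_d$ of designs, of probability tending to one, and a method that does not know the design, such that $\operatorname{err}(\boldsymbol h)\to0$. The convergence is uniform over designs in $\mathcal G_d$, mixing functions, and contaminations with $\bar\epsilon\le\epsilon_d$. In cases (a) and (b), $\boldsymbol A$ in (3) can be taken to be a signed permutation matrix.*

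Appendix B contains the proof. The method selects any model that has a design in $\mathcal G_d$ and is compatible with the data. We make no claim of computational efficiency.

**Role of the tempered posterior.** In case (b), the proof compares two compatible models through the weights $W(v|\boldsymbol x)\propto p^\star(\boldsymbol x|v)^\beta$ on a set of reference segments, with $\beta<1$. The condition $R_\beta<R$ spreads these weights over exponentially many segments. The condition $\Delta(R_\beta)<a$ keeps the relevant likelihoods above the level that outliers can conceal. Both can be met exactly when $a>\Delta(R)$.

**The optimal breakdown point.** Fix an accuracy $\eta\in(0,V)$. Call $\epsilon\in[0,1)$ *tolerable* if some method has error at most $\eta$ on a set of designs of probability at least $1/2$, for all $\boldsymbol f$ and all contaminations with $\bar\epsilon\le\epsilon$. Let $\epsilon_d^*$ be the supremum of the tolerable values.

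**Corollary 1.** *Assume (A1)–(A4) and $K/d\to\infty$. For every $\eta\in(0,V)$,*

$$
\lim_{d\to\infty}-\frac1d\log\epsilon_d^*=\Delta(R)\quad\text{if }R\le I,\qquad\qquad \liminf_{d\to\infty}\epsilon_d^*>0\quad\text{if }R>I.
$$

*Proof.* The first statement combines Theorems 1 and 2; at $R=I$, use $\epsilon_d^*\le1$ in place of Theorem 1. If $R>I$ and $\epsilon_d^*\to0$ along a subsequence, taking $\epsilon_d=\epsilon_d^*+1/d$ there contradicts Theorem 2(a). ∎

**Homogeneous contamination.** A decomposition (2) exists precisely when $p\ge(1-\epsilon(u))p^\star$, so the ratios can always be increased. The examples of Theorem 1 therefore also work with the common ratio $e^{-cd}$. Hence the threshold $R=I$ is unchanged if all $\epsilon(u)$ must be equal. For $R=0$ the exponent is unchanged as well, since $\max_u\epsilon(u)\le K\bar\epsilon$.

## 5 Application to Laplace sources

The RTCL simulations of Sasaki et al. (2020) use Laplace sources with random scales. For $p(s)=e^{-|s|/b}/(2b)$, we have $q(s)=|s|$ and $\lambda=-1/b$. Assumption (A3) holds for nonconstant i.i.d. scales in a compact subinterval of $(0,\infty)$. Their scale interval extends down to zero, so our results apply once that end is cut off.

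Since $q$ is Lipschitz, item 4 of Theorem 1 applies. The divergence between scales $b$ and $b'$ is $\log(b'/b)+b/b'-1$, so

$$
\Delta(0)=\mathbb E[b]\,\mathbb E[1/b]-1 .
$$

For example, if $b$ is uniform on $[b_0,10b_0]$, then $\Delta(0)=\frac{11}{18}\log10-1\approx0.41$. With any polynomial number $K\gg d$ of segments, the optimal breakdown point is then about $e^{-0.41d}$ on the exponential scale.

## 6 Conclusion

For i.i.d. modulations of a one-parameter exponential family, we found the exact exponential order of the optimal breakdown point of nonlinear ICA. Linearly many segments can suffice for identifiability, whereas tolerating a constant fraction of arbitrary outliers takes $e^{Id+o(d)}$ segments.

We have not determined the constant for $R>I$, nor the exact exponent under homogeneous contamination for $0<R<I$. Finite samples, efficient algorithms, and structured designs that modulate only a few sources at a time are outside our analysis.

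## Appendix A: Proof of Theorem 1

In both appendices, $d$ is large, and $C,c>0$ are constants independent of $d$ that may change between lines. We write $P_u$ for the target law of $\boldsymbol s$ in segment $u$, and $\ell_u(\boldsymbol s)=\sum_j\ell(\lambda_{uj},s_j)$. With vector arguments, $k_\beta$, $N_\beta$, $\bar p$ and $Q_\beta$ denote $d$-fold products.

By (A3), $\sup_{\lambda\in\Lambda}\mathbb E_{p_\lambda}e^{c|q|}<\infty$. Consider a sum of $d$ independent terms bounded in absolute value by $C(1+|q(s_j)|)$, where each $s_j$ has density $\bar p$ or some $p_\lambda$. By Bernstein's inequality, for fixed $\xi>0$ the sum is within $\xi d$ of its mean except with probability $e^{-cd}$. We refer to this as *concentration*. It applies to $\ell$, $\log N_\beta$ and $\log k_\beta$.

### A.1 Regions dominated by one segment

Choose $\beta\in(0,1)$ and $\xi>0$ such that

$$
R_\beta>R,\qquad a+3\xi<\theta_1-\theta_\beta,\qquad 4\xi<a .
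$$

There is $r\in C_c^\infty(\mathbb R)$ with

$$
\big|\mathbb E_{p_\lambda}[\ell(\lambda,s)-r(s)]\big|\le\xi\quad\text{for all }\lambda\in\Lambda,\tag{5}
$$

because the functions $\lambda\mapsto\mathbb E_{p_\lambda}r$ are dense in $C(\Lambda)$. To see this, suppose that a signed measure $\sigma$ on $\Lambda$ annihilates them. Then the entire function $z\mapsto\int e^{\lambda z}Z(\lambda)^{-1}\sigma(\mathrm d\lambda)$ vanishes on the range of $q$, which contains an interval. Hence $\sigma=0$, and the Hahn–Banach theorem applies.

Define

$$
G_u(\boldsymbol s)=e^{(a+\xi)d}\sum_{v\ne u}e^{\ell_v(\boldsymbol s)-\ell_u(\boldsymbol s)}+\exp\Big\{\ell_u(\boldsymbol s)-\sum_jr(s_j)-3\xi d\Big\},\qquad D_u=\{G_u<1\}.
$$

The sets $D_u$ are open. They are disjoint because $u$ uniquely maximizes $\ell_v$ on $D_u$. Put $e_v=P_v(\bigcup_{u\ne v}D_u)$.

**Lemma 1.** *For every design, $K^{-1}\sum_ve_v\le e^{-(a+\xi)d}$ and $\max_ve_v\le e^{-cd}$. Averaged over the design, $\mathbb E\,P_u(G_u>e^{-\xi d})\le e^{-cd}$.*

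*Proof.* The first bound follows from

$$
\sum_ve_v=\sum_u\int_{D_u}\sum_{v\ne u}e^{\ell_v-\ell_u}\,\mathrm dP_u .
$$

On $D_u$ with $u\ne v$, both terms of $G_u$ are below one, so $\ell_v-\sum_jr(s_j)\le-(a-2\xi)d<-2\xi d$. Under $P_v$, the left side has mean at least $-\xi d$ by (5). Concentration gives the second bound.

For the last bound, draw the design and then $\boldsymbol s\sim P_u$. The vectors $\boldsymbol\lambda_v$, $v\ne u$, are independent of $\boldsymbol s$, and each $k_\beta(\boldsymbol\lambda_v,\boldsymbol s)$ has mean one. By Markov's inequality, $\sum_{v\ne u}k_\beta(\boldsymbol\lambda_v,\boldsymbol s)\le e^{dR_\beta}$ except with probability $Ke^{-dR_\beta}\le e^{-cd}$. On this event, the power inequality familiar from random coding (Gallager, 1965) gives

$$
\sum_{v\ne u}e^{\ell_v-\ell_u}\le e^{-\ell_u}\Big(\sum_{v\ne u}e^{\beta\ell_v}\Big)^{1/\beta}\le\exp\sum_j\Big\{\frac{R_\beta+\log N_\beta(s_j)}{\beta}-\ell(\lambda_{uj},s_j)\Big\}.
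$$

By (4), each summand has mean $\theta_\beta-\theta_1<-a-3\xi$. Concentration bounds the first term of $G_u$ by $e^{-2\xi d}$. Together with (5), it bounds the second term by $e^{-3\xi d/2}$. ∎

### A.2 Construction of the mixing functions

**A flow on one block.** We use radius-dependent rotations, as in Hyvärinen and Pajunen (1999). Fix an odd prime $n$ and a number $\zeta>0$. Split the coordinates into blocks of size $n+1$, leaving at most $n$ unused.

Fix a segment $u$ and a block. Transform each coordinate by its distribution function under $P_u$ and then by $\Phi^{-1}$, where $\Phi$ is the standard normal distribution function. The block becomes a standard Gaussian vector $(z_*,\boldsymbol z)$, with $\boldsymbol z$ indexed by $\mathbb Z_n$.

The cyclic shift $(z_j)\mapsto(z_{j+1})$ lies in $SO(n)$, so it equals $e^{\boldsymbol S}$ for a skew-symmetric $\boldsymbol S$. The variable $\kappa=\lfloor n\Phi(z_*)\rfloor$ is uniform on $\{0,\dots,n-1\}$. Choose $\vartheta\in C_c^\infty(\mathbb R^2)$ such that $\vartheta(z_*,\|\boldsymbol z\|^2)=\kappa$ with probability at least $1-\zeta$. The flow

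$$
\Theta_t(z_*,\boldsymbol z)=\big(z_*,\ \exp\{t\,\vartheta(z_*,\|\boldsymbol z\|^2)\boldsymbol S\}\,\boldsymbol z\big)
$$

preserves the Gaussian law, since it rotates each sphere.

In the original coordinates, $\Theta_t$ is a $C^1$ flow preserving the law of the block. By compactness of $\Lambda$, it is the identity outside a fixed closed cube centered at zero. For the same reason, its first derivatives in time and space are bounded for $|t|\le n$, uniformly in the parameters.

**Confining the flow to $D_u$.** Take a smooth $\tilde q$ with $|\tilde q-q|\le1/d$. If $q$ is Lipschitz, obtain $\tilde q$ by mollification, so that the Lipschitz constant does not increase. Define $G_{u,i}$ from $G_u$ by replacing $q$ with $\tilde q$ and setting block $i$ to zero. Whenever block $i$ lies in the cube,

$$
|\log G_{u,i}-\log G_u|\le C.\tag{6}
$$

Let $\chi:\mathbb R\to[0,1]$ be smooth, equal to one on $(-\infty,-2\xi/3]$ and to zero on $[-\xi/3,\infty)$. For $m\in\{1,\dots,n\}$, let *step $i$* apply $\Theta_t$ to block $i$, with

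$$
t=m\,\chi\big(d^{-1}\log G_{u,i}(\boldsymbol s)\big).
$$

As in a coupling layer (Dinh et al., 2015), $t$ depends only on the other coordinates. The step is therefore a $C^1$ diffeomorphism, inverted by changing the sign of $t$, and it preserves $P_u$ by Fubini's theorem. By (6), it has two further properties:

- It is the identity outside a closed subset of $D_u$.
- At every point with $G_u\le e^{-\xi d}$, it acts as $\Theta_m$ on block $i$.

Let $\boldsymbol g_{u,m}$ be the composition of the steps over all blocks. Under $P_u$, every intermediate point has law $P_u$. Hence there is a set $\Omega_u\subset D_u$ on which, for all $m$, the map $\boldsymbol g_{u,m}$ acts as $\Theta_m$ on every block, with

$$
P_u(\Omega_u^c)\le nd\,P_u(G_u>e^{-\xi d}).\tag{7}
$$

The maps $\boldsymbol g_{1,m},\dots,\boldsymbol g_{K,m}$ have disjoint supports. Let $\boldsymbol g_m$ be their composition, and put $\boldsymbol f_m=\boldsymbol g_m^{-1}$.

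### A.3 Main proof

**Items 1 and 2.** Let $p_{v,m}$ be the density of $\boldsymbol f_m(\boldsymbol s)$ for $\boldsymbol s\sim P_v$. Outside $\bigcup_{u\ne v}D_u$ it equals the density of $P_v$, and on this union it has mass $e_v$. Thus $M_v:=\int\max_mp_{v,m}\le1+ne_v$. Define

$$
p(\boldsymbol x|v)=M_v^{-1}\max_mp_{v,m}(\boldsymbol x),\qquad\epsilon(v)=1-M_v^{-1}\le ne_v.
$$

For each $m$, the difference $p(\cdot|v)-(1-\epsilon(v))p_{v,m}$ is nonnegative, has mass $\epsilon(v)$, and vanishes outside the union. Pulling it back by $\boldsymbol f_m$ gives the outlier term in (2). Lemma 1 supplies the bounds.

**Item 3.** Fix $u$ and work in $L^2(P_u)$. For a shifted coordinate $j$ of a block, let $\gamma_j(z_j)$ be the variable $q(s_j)-\mathbb E_{P_u}q(s_j)$ written in its Gaussian coordinate. Put

$$
X_{m,j}=\gamma_j(z_{j+m\kappa}),\qquad V_{\max}=\max_{\lambda\in\Lambda}\operatorname{Var}_{p_\lambda}(q).
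$$

These variables are orthogonal across blocks. Within a block, they are orthogonal for equal $m$ and different $j$. For $m\ne m'$, the equation $j+m\kappa=j'+m'\kappa$ has exactly one solution in $\mathbb Z_n$, so $|\langle X_{m,j},X_{m',j'}\rangle|\le V_{\max}/n$.

Consequently, the operator $\Sigma=\sum_{m,j}X_{m,j}\otimes X_{m,j}$, summed over all blocks, satisfies $\|\Sigma\|_{\mathrm{HS}}^2\le2ndV_{\max}^2$. For any orthogonal projection $\Pi$ of rank at most $d+1$,

$$
\sum_{m,j}\|\Pi X_{m,j}\|^2=\operatorname{tr}(\Pi\Sigma)\le\sqrt{d+1}\,\|\Sigma\|_{\mathrm{HS}}\le2d\sqrt n\,V_{\max}.\tag{8}
$$

Let $H$ consist of the square-integrable linear combinations of $1_{\Omega_u},1_{\Omega_u}h_1,\dots,1_{\Omega_u}h_d$. Put

$$
Y_{m,j}(\boldsymbol x)=1_{\Omega_u}(\boldsymbol x)\big\{q(\boldsymbol g_{u,m}(\boldsymbol x)_j)-\mathbb E_{P_u}q(s_j)\big\}.
$$

In every model, the clean law of $\boldsymbol x$ in segment $u$ agrees with $P_u$ on $\Omega_u$. So, for any $\boldsymbol A$ and $\boldsymbol\alpha$, the mean squared error for source $j$ in segment $u$ of model $m$ is at least $\operatorname{dist}(Y_{m,j},H)^2$.

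The variables $X_{m,j}$ and $Y_{m,j}$ agree outside probability $\zeta+P_u(\Omega_u^c)$. Their fourth moments are bounded independently of $n$ and $\zeta$. By the Cauchy–Schwarz inequality,

$$
\operatorname{dist}(Y_{m,j},H)^2\ge\operatorname{dist}(X_{m,j},H)^2-C_0\{\zeta+P_u(\Omega_u^c)\}^{1/4},
$$

with $C_0$ independent of $n$ and $\zeta$. Apply (8) to the projection onto $H$. The error in segment $u$, averaged over $m$, is at least

$$
\frac1d\sum_{j=1}^d\operatorname{Var}_{p_{\lambda_{uj}}}(q)-V_{\max}\Big(\frac1{n+1}+\frac nd+\frac2{\sqrt n}\Big)-C_0\{\zeta+P_u(\Omega_u^c)\}^{1/4}.
$$

Now average over $u$. The first term tends to $V$ in probability. By (7) and Lemma 1, $K^{-1}\sum_uP_u(\Omega_u^c)\to0$ in probability. Choosing $n$ large and $\zeta$ small in terms of $\eta$ proves item 3.

**Item 4.** If $q$ is Lipschitz, the partial derivatives of $\log G_{u,i}$ are bounded, so those of $t$ are $O(1/d)$. Let $\boldsymbol v^{(i)}$ be the image of a tangent vector $\boldsymbol v$ after $i$ steps. Step $i$ changes only its block $B_i$, and

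$$
\|\boldsymbol v^{(i)}_{B_i}\|_1\le C\|\boldsymbol v_{B_i}\|_1+\frac Cd\|\boldsymbol v^{(i-1)}\|_1.\tag{9}
$$

Thus $\|\boldsymbol v^{(i)}\|_1\le(1+C/d)\|\boldsymbol v^{(i-1)}\|_1+C\|\boldsymbol v_{B_i}\|_1$. Iterating gives $\|\boldsymbol v^{(i)}\|_1\le C\|\boldsymbol v\|_1\le C\sqrt d\,\|\boldsymbol v\|_2$.

Substitute this into (9), square, and sum over blocks. This bounds the operator norm of $D\boldsymbol g_{u,m}$ by a constant. The same argument applies to the inverse. Locally, $\boldsymbol g_m$ coincides with a single $\boldsymbol g_{u,m}$, which completes the proof. ∎

## Appendix B: Proof of Theorem 2

Sections B.1–B.4 treat cases (a) and (b), with the following choices.

- In case (a), let $\beta=1$ and $\mathcal U=\mathcal V=\{1,\dots,K\}$.
- In case (b), choose $\beta\in(0,1)$ and $a'$ with $R_\beta<R$ and $\theta_1-\theta_\beta<a'<a$. Let $\mathcal V$ be the first $\lceil K/d\rceil$ segments and $\mathcal U$ the rest.

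We abbreviate $k=k_\beta$, $Q=Q_\beta$ and $n=|\mathcal V|$.

### B.1 Preliminaries

Let $w(\lambda)=\int k(\lambda,s)\bar p(s)\mathrm ds$. Define $T:L^2(\bar p)\to L^2(w\pi)$ by $Tb=\mathbb E_Q[b|\lambda]$, so that $T^*g=\mathbb E_Q[g|s]$. The same symbols denote the $d$-fold products.

The next lemma combines two classical ideas: monotonicity of the first singular function (cf. Karlin, 1968) and tensorization (Witsenhausen, 1975). Such product spectra also underlie the separation method of Sprekeler et al. (2014).

**Lemma 2.** *There are $\rho\in(0,1)$ and bounded, continuous, strictly increasing functions $\varphi$ on $\Lambda$ and $\psi$ on $\mathbb R$ with the following properties. Under $Q$, both $\varphi(\lambda)$ and $y=\psi(q(s))$ have mean zero and variance one. Also $Ty=\rho\varphi$ and $T^*\varphi=\rho y$. For some $c_0>0$, every $d$, and every square-integrable $b(\boldsymbol s)$,*

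$$
\|Tb\|^2\le(\mathbb E_{\bar p}b)^2+\rho^2\|b\|^2-c_0\|b^\perp\|^2,\tag{10}
$$

*where $b^\perp$ is the component orthogonal to $1,y_1,\dots,y_d$, and $y_j=\psi(q(s_j))$.*

*Proof.* First take $d=1$, and let $\bar\Lambda$ be the convex hull of $\Lambda$. Every neighborhood of either endpoint has positive $\pi$-mass. Hence, for each $c>0$, we have $k\le C_ce^{c|q|}$ on $\bar\Lambda$. It follows that $\lambda\mapsto k(\lambda,\cdot)$ is $C^1$ from $\bar\Lambda$ to $L^2(\bar p)$. So $T$ maps boundedly into $C^1(\bar\Lambda)$ and is compact. Differentiation gives

$$
\frac{\mathrm d}{\mathrm dq}T^*g=\beta\operatorname{Cov}_Q(g,\lambda\,|\,q),\qquad\frac{\mathrm d}{\mathrm d\lambda}Tb=\beta\operatorname{Cov}_Q(b,q\,|\,\lambda).
$$

Thus, if $g$ is nondecreasing and not $\pi$-a.e. constant, then $T^*g$ is strictly increasing in $q$, and $(TT^*g)'>0$ on $\bar\Lambda$.

Let $\rho$ be the norm of $T$ on mean-zero functions. It is positive by the preceding observation, and it is attained by compactness. If $\rho=1$, a nonconstant function of $\lambda$ would equal a function of $s$ almost surely. This is impossible because $k>0$.

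Polynomials are dense and are differences of nondecreasing functions. So some nondecreasing mean-zero $g$ has a nonzero projection onto the $\rho^2$-eigenspace of $TT^*$. This projection is $\lim_m\rho^{-2m}(TT^*)^mg$, and is therefore nondecreasing. Normalize it to obtain $\varphi$. Then $\varphi'>0$ on $\bar\Lambda$, and $y=\rho^{-1}T^*\varphi$ has the stated properties.

Let $\tilde\varphi$ be another function in this eigenspace, and put $t=\min_{\bar\Lambda}\tilde\varphi'/\varphi'$. Then $\tilde\varphi-t\varphi$ is nondecreasing, lies in the eigenspace, and has zero derivative somewhere. It must be constant, hence zero. Thus $\rho^2$ is simple, and the remaining nontrivial spectrum is at most some $\rho_2^2<\rho^2$. Taking tensor products gives (10) with $c_0=\rho^2-\max(\rho_2^2,\rho^4)$. ∎

Since $y$ is bounded and nonconstant, it is not Gaussian. Fix an order $m_0\ge3$ at which its cumulant is nonzero.

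### B.2 Regular designs

Define

$$
\hat P=\frac1{|\mathcal U|}\sum_{u\in\mathcal U}P_u,\qquad W(v|\boldsymbol s)=\frac{p^\star(\boldsymbol s|v)^\beta}{\sum_{v'\in\mathcal V}p^\star(\boldsymbol s|v')^\beta}\quad(v\in\mathcal V).
$$

Let $J$ be the joint law $W(v|\boldsymbol s)\hat P(\mathrm d\boldsymbol s)$. For $\tau:\mathcal V\to\mathbb R$, write $W\tau(\boldsymbol s)=\sum_vW(v|\boldsymbol s)\tau(v)$. Metrize weak convergence on $\Lambda\times\mathbb R$ by $\sum_r2^{-r}|\int F_r\,\mathrm d(P-P')|$, where the $F_r$ are continuous, bounded by one, and convergence determining.

Let $\mathcal G_d$ be the set of designs for which each of the following quantities is at most $1/d$.

- **(B1)** $\mathbb E_{\bar p}\big|1-n^{-1}\sum_{v\in\mathcal V}k(\boldsymbol\lambda_v,\boldsymbol s)\big|$.
- **(B2)** $\sup_{|b|\le1}\big|n^{-1}\sum_{v\in\mathcal V}w(\boldsymbol\lambda_v)\,Tb(\boldsymbol\lambda_v)^2-\|Tb\|^2\big|$.
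- **(B3)** The supremum of $|\mathbb E_{\hat P}b^m-\mathbb E_{\bar p}b^m|$ over $m\le m_0$ and $b=W\tau+\sum_ic_iy_i$, where $|\tau|\le1$ and $\sum_i|c_i|\le1$.
- **(B4)** For each $j$, both $\mathbb E_{\hat P}|W\tau_j-\rho y_j|$ with $\tau_j(v)=\varphi(\lambda_{vj})$, and the distance between the $J$-law of $(\lambda_{vj},q(s_j))$ and the $Q$-law of $(\lambda,q(s))$.
- **(B5)** In case (b), $J\big\{p^\star(\boldsymbol s|v)<e^{-a'd}\sum_{u\in\mathcal U}p^\star(\boldsymbol s|u)\big\}$.

**Lemma 3.** *The probability of $\mathcal G_d$ tends to one.*

*Proof.* By Markov's inequality and a union bound, it suffices to show that each quantity has expectation at most $e^{-cd}$.

Let $\sigma_i$ be independent random signs. We use two standard facts (Ledoux and Talagrand, 1991, Lemma 6.3 and Theorem 4.12). *Symmetrization* bounds the expected supremum of a centered empirical average by twice that of the randomly signed average. *Contraction* states that

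$$
\mathbb E\sup_{\boldsymbol t}\Big|\sum_i\sigma_i\phi_i(t_i)\Big|\le2L\,\mathbb E\sup_{\boldsymbol t}\Big|\sum_i\sigma_it_i\Big|
$$

when $\boldsymbol t$ ranges over a bounded set and the $\phi_i$ are $L$-Lipschitz with $\phi_i(0)=0$.

*The basic estimate.* This is the truncation argument of soft covering (Wyner, 1975; Han and Verdú, 1993). Take $M=e^{R'd}$ with $R_\beta<R'<R$. Concentration gives

$$
\omega:=\sqrt{M/n}+Q\{k(\boldsymbol\lambda,\boldsymbol s)>M\}\le e^{-cd}.
$$

Let $\boldsymbol s\sim\bar p$ be independent of the design, and let $|F|\le1$. Split $k$ at $M$. A second-moment bound on the lower part and a first-moment bound on the upper part give

$$
\mathbb E\Big|\frac1n\sum_{v\in\mathcal V}\sigma_vk(\boldsymbol\lambda_v,\boldsymbol s)F(\boldsymbol\lambda_v,\boldsymbol s)\Big|\le\omega.\tag{11}
$$

Since $|\mathcal U|\ge n$, the same bound holds with the roles reversed, for one $\boldsymbol\lambda_v$ and an average over $|\mathcal U|$ independent points from $\bar p$.

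Symmetrization with $F=1$ bounds the expectation of (B1) by $2\omega$. Moreover,

$$
\sum_{v\in\mathcal V}\Big|W(v|\boldsymbol s)-\frac{k(\boldsymbol\lambda_v,\boldsymbol s)}n\Big|=\Big|1-\frac1n\sum_{v\in\mathcal V}k(\boldsymbol\lambda_v,\boldsymbol s)\Big|.\tag{12}
$$

It follows that

$$
\mathbb E\int\Big|\sum_vW(v|\boldsymbol s)F(\boldsymbol\lambda_v,\boldsymbol s)-\mathbb E_Q[F|\boldsymbol s]\Big|\,\mathrm d\hat P\le8\omega.\tag{13}
$$

Indeed, with $\bar p$ in place of $\hat P$, (11) and (12) give $4\omega$. In case (b), $\hat P$ has mean $\bar p$ and is independent of $(\boldsymbol\lambda_v)_{v\in\mathcal V}$. In case (a), (B1) equals $\|\hat P-\bar p\|_1$, so the replacement costs at most $4\omega$.

*(B2).* Apply symmetrization, and then contraction with $\phi_v(t)=t^2/w(\boldsymbol\lambda_v)$ on $|t|\le w(\boldsymbol\lambda_v)$. The expectation is at most

$$
8\,\mathbb E\sup_{|b|\le1}\Big|\frac1n\sum_v\sigma_v\,\mathbb E_{\bar p}[k(\boldsymbol\lambda_v,\boldsymbol s)b(\boldsymbol s)]\Big|\le8\omega.
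$$

*(B3).* In case (a), use the bound on $\|\hat P-\bar p\|_1$. In case (b), draw $\boldsymbol s_u\sim P_u$ independently for $u\in\mathcal U$. Conditionally on $(\boldsymbol\lambda_v)_{v\in\mathcal V}$, these points are i.i.d. from $\bar p$. Jensen's inequality, symmetrization and contraction bound the expectation by

$$
C\,\mathbb E\sup_b\Big|\frac1{|\mathcal U|}\sum_u\sigma_ub(\boldsymbol s_u)\Big|\le C\Big(2\omega+\omega+\sqrt{d/|\mathcal U|}\Big).
$$

The first term comes from replacing $W$ by $k/n$ using (12). The second is the reversed form of (11), averaged over $v$. The third bounds the maximum over the $d$ functions $y_i$ by their second moments.

*(B4).* Use (13) with $F$ proportional to $\varphi(\lambda_j)$, and with $F=F_r(\lambda_j,q(s_j))$. In the latter case, $\int\mathbb E_Q[F|\boldsymbol s]\,\mathrm d\hat P$ is an average of $|\mathcal U|$ bounded i.i.d. variables with mean $\mathbb E_QF$. This adds an error of at most $|\mathcal U|^{-1/2}$.

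*(B5).* Take $\xi>0$ with $\theta_1-\theta_\beta+2\xi<a'$. Draw the design, a uniform $u\in\mathcal U$, then $\boldsymbol s\sim P_u$ and $v\sim W(\cdot|\boldsymbol s)$. Except with probability $e^{-cd}$,

$$
\ell_v\ge(\theta_\beta-\xi)d,\qquad\ell_u\le(\theta_1+\xi)d,\qquad\sum_{u'\in\mathcal U\setminus\{u\}}e^{\ell_{u'}}\le e^{(\theta_1+\xi)d}.
$$

The first inequality follows from (13) for an indicator and concentration under $Q$. The second is concentration. For the third, the sum has conditional mean at most $KN_1(\boldsymbol s)$, and $\log N_1(\boldsymbol s)$ concentrates at $(\theta_1-I)d$. Since $R\le I$, Markov's inequality applies. Together, the three inequalities exclude the event in (B5). ∎

### B.3 Stability of the tempered posterior

Consider two models with designs in $\mathcal G_d$ and $\bar\epsilon\le\epsilon_d$ that give the same contaminated densities. Primes refer to the second model. We regard all objects as functions of $\boldsymbol x$, through $\boldsymbol s=\boldsymbol f^{-1}(\boldsymbol x)$ and $\boldsymbol s'=\boldsymbol f'^{-1}(\boldsymbol x)$.

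Let $p_v$ and $p_v'$ be the clean densities of $\boldsymbol x$. By (2),

$$
\sum_{v=1}^K\|p_v-p_v'\|_1\le4K\epsilon_d.\tag{14}
$$

The Jacobian cancels in $W$ and in (B5), so both can be computed from the $p_v$.

**Lemma 4.** *$\|J-J'\|_1\to0$, uniformly over such pairs.*

*Proof.* In case (a), $J$ has density $p_v(\boldsymbol x)/K$, and (14) suffices.

In case (b), put

$$
t=e^{-a'd},\qquad\zeta=\sqrt{\epsilon_d/t}\to0,\qquad S=\sum_{u\in\mathcal U}p_u,\qquad S'=\sum_{u\in\mathcal U}p_u'.
$$

By (14), $\|\hat P-\hat P'\|_1\le8\epsilon_d$. By Markov's inequality, outside $\hat P$-probability $8\zeta$,

$$
\sum_{v=1}^K|p_v(\boldsymbol x)-p_v'(\boldsymbol x)|\le\zeta tS(\boldsymbol x).\tag{15}
$$

At such a point $S'\ge S/2$. Let $H=\{v\in\mathcal V:p_v\ge tS\text{ or }p_v'\ge tS'\}$. For $v\in H$, (15) gives $p_v/p_v'=1+O(\zeta)$. Conditioning $W$ and $W'$ on $H$ therefore yields

$$
\|W-W'\|_1\le C\zeta+2W(H^c)+2W'(H^c),
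$$

which also holds trivially when $H$ is empty. Integrate and use (B5) for both models. ∎

### B.4 Main proof

Take any sequence of pairs as above, with $d\to\infty$, and any sequence of indices $j$. Because these sequences are arbitrary, the limits below are uniform. By scaling, (B2) and (B3) apply to functions bounded by any fixed constant.

For bounded $\tau$ and $g$, (12) and (B1) give

$$
\mathbb E_{\bar p}[g\,W\tau]=\frac1n\sum_vw(\boldsymbol\lambda_v)\,\tau(v)\,Tg(\boldsymbol\lambda_v)+o(1).\tag{16}
$$

Taking $g=1$ and using (B3), we also have

$$
\frac1n\sum_vw(\boldsymbol\lambda_v)\tau(v)=\mathbb E_J\tau+o(1).\tag{17}
$$

**Step 1: linearity.** Put $\tau(v)=\varphi(\lambda'_{vj})$ and $b=W\tau/\rho$. Lemma 4 and (B4) for the second model show that $\mathbb E_J\tau^2\to1$ and $b-y_j'\to0$ in $L^1(\hat P)$. They also show that the moments of $y_j'$ under $\hat P$ tend to those of $y$. All these functions are bounded, so (B3) gives

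$$
\mathbb E_{\bar p}b^m\to\mathbb E_{\bar p}y^m\qquad(m\le m_0).\tag{18}
$$

Apply (16) with $g=b$, followed by the Cauchy–Schwarz inequality, (17) for $\tau^2$, and (B2). This gives $\rho\le\|Tb\|+o(1)$. By (10) and (18), $\|b^\perp\|\to0$. Hence

$$
b-\sum_ic_iy_i\to0\quad\text{in }L^2(\bar p),\qquad c_i:=\mathbb E_{\bar p}[by_i].
$$

**Step 2: separation.** We use the cumulant argument of linear ICA (Comon, 1994). Under $\bar p$, the $y_i$ are bounded and i.i.d., and $\sum_ic_i^2$ is bounded. Thus every moment of $\sum_ic_iy_i$ is bounded, and (18) transfers to this sum.

Comparing cumulants of orders $2$ and $m_0$ gives $\sum_ic_i^2\to1$ and $\sum_ic_i^{m_0}\to1$. Therefore $\max_i|c_i|\to1$. Let $i=i(j)$ attain the maximum, and let $\varsigma=\varsigma_j$ be the sign of $c_i$. Then $b-\varsigma y_i\to0$ in $L^2(\bar p)$, and by (B3) also in $L^2(\hat P)$. Thus

$$
y_j'-\varsigma y_i\to0\quad\text{in }L^2(\hat P).\tag{19}
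$$

For large $d$, the map $j\mapsto i(j)$ is a permutation. Otherwise, some $y_j'\pm y_{j'}'$ with $j\ne j'$ would tend to zero in $L^2(\hat P')$. By (B3) for the second model, its second moment tends to $2$.

**Step 3: from $\psi(q)$ to $q$.** Apply (16) with $g=y_i$, and then (17). This gives $\mathbb E_J[\varphi(\lambda'_{vj})\varphi(\lambda_{vi})]=\varsigma+o(1)$. Both factors have second moments tending to one, so

$$
\varphi(\lambda'_{vj})-\varsigma\varphi(\lambda_{vi})\to0\quad\text{in }L^2(J).
$$

By (B4) and Lemma 4, the $J$-laws of $(\lambda_{vi},q(s_i),\lambda'_{vj},q(s_j'))$ are tight. Consider any subsequential limit $(\lambda,q,\lambda',q')$ along which $\varsigma$ is constant. Both pairs have the $Q$-law of $(\lambda,q(s))$, and

$$
\varphi(\lambda')=\varsigma\varphi(\lambda),\qquad\psi(q')=\varsigma\psi(q)\qquad\text{almost surely}.
$$

If $\varsigma=1$, then $q'=q$.

If $\varsigma=-1$, then $\lambda'$ and $q'$ are given by decreasing involutions of $\lambda$ and $q$, defined almost everywhere, which preserve the joint law. They therefore preserve its density with respect to the product of its marginals. This density has the form $C_1(\lambda)C_2(q)e^{\beta\lambda q}$. Taking cross ratios gives, almost everywhere,

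$$
(\lambda_1'-\lambda_2')(q_1'-q_2')=(\lambda_1-\lambda_2)(q_1-q_2).
$$

By Fubini's theorem we may fix $\lambda_1\ne\lambda_2$ and $q_2$, which shows that $q'$ is almost surely an affine function of $q$. It is decreasing and has the same mean $\bar q=\mathbb E_{\bar p}q$ and the same variance. Hence $q'-\bar q=-(q-\bar q)$.

In both cases,

$$
q(s_j')-\bar q-\varsigma_j\{q(s_{i(j)})-\bar q\}\to0\tag{20}
$$

in $\hat P$-probability. The clean law over all segments is $o(1)$ away from $\hat P$ in total variation. So there is a deterministic positive sequence $\eta_d\to0$ such that the absolute value in (20) exceeds $\eta_d$ with clean probability at most $\eta_d$, for all pairs and all $j$.

**Step 4: the method.** Select any model with a design in $\mathcal G_d$ and $\bar\epsilon\le\epsilon_d$ that reproduces the data. One exists whenever the true design is in $\mathcal G_d$; if none exists, output zero. Let $h_j$ be $q(s_j')-\bar q$ clipped to $[-\eta_d^{-1/4},\eta_d^{-1/4}]$.

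The fourth moments of the $q(s_i)$ are uniformly bounded. Thus the clipping and the exceptional event each contribute $O(\sqrt{\eta_d})$, and

$$
\mathbb E^\star\{q(s_{i(j)})-\bar q-\varsigma_jh_j\}^2\le C\sqrt{\eta_d}\qquad\text{for all }j.
$$

This proves cases (a) and (b).

### B.5 Subexponentially many segments

In case (c), choose $\Delta(0)<a'<a$ and put $t=e^{-a'd}$. Let $\boldsymbol D$ be the matrix with rows $\boldsymbol\lambda_{2i}-\boldsymbol\lambda_{2i-1}$, $i\le K/2$. Redefine $\mathcal G_d$ by two conditions:

- With clean probability at least $1-1/d$, $\min_vp^\star(\boldsymbol s|v)\ge t\sum_up^\star(\boldsymbol s|u)$.
- All $d$ singular values of $\boldsymbol D$ lie in $[c\sqrt K,C\sqrt K]$.

Both hold with probability tending to one. For the first, averaged over the design, $\ell_u/d$ concentrates at $\theta_1$ for the true segment, and $\ell_v/d$ concentrates at $\theta_0$ for every other segment. A union bound over $K=e^{o(d)}$ segments and Markov's inequality apply.

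For the second, an $N\times d$ matrix with i.i.d. bounded, centered entries of unit variance has singular values in $\sqrt N\pm C\sqrt d$ with probability at least $1-2e^{-d}$ (Vershynin, 2018, Theorem 4.6.1). Here $N/d\to\infty$.

Take two compatible models with such designs. Inequality (15), now with $\mathcal U=\{1,\dots,K\}$, holds with clean probability $1-o(1)$. Together with the first condition, it gives $|\log p_v-\log p_v'|\le1$ for all $v$.

Subtract these relations for $v=2i$ and $v=2i-1$. The Jacobians and base densities cancel, so every entry of $\boldsymbol D\boldsymbol q(\boldsymbol s)-\boldsymbol D'\boldsymbol q(\boldsymbol s')$ is within $2$ of a constant. Apply the pseudoinverse $\boldsymbol D^+$. With clean probability $1-o(1)$,

$$
\|\boldsymbol q(\boldsymbol s)-\boldsymbol A\boldsymbol q(\boldsymbol s')-\boldsymbol\alpha\|\le C,\qquad\boldsymbol A=\boldsymbol D^+\boldsymbol D',\qquad\|\boldsymbol A\|_{\mathrm{op}}\le C,\tag{21}
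$$

for a constant vector $\boldsymbol\alpha$.

By Chebyshev's inequality and (14), for a large constant $C_1$, both $\|\boldsymbol q(\boldsymbol s)\|$ and $\|\boldsymbol q(\boldsymbol s')\|$ are at most $C_1\sqrt d$ with clean probability $1-o(1)$. Hence $\|\boldsymbol\alpha\|\le C\sqrt d$.

The method selects a compatible model and outputs $\boldsymbol h=\boldsymbol q(\boldsymbol s')\,1\{\|\boldsymbol q(\boldsymbol s')\|\le C_1\sqrt d\}$. The event where (21) and the two norm bounds hold contributes $O(1/d)$ to (3). Its complement contributes $o(1)$ by the Cauchy–Schwarz inequality and the fourth-moment bound on $q$. This proves case (c). ∎
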